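\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Generic simpliciality down to a sharp H\"older exponent]
{Generic strongly convex problems are simplicial\\ down to a sharp H\"older exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A multi-objective optimization problem is simplicial if its Pareto set and Pareto front are topological simplices whose faces correspond to the subproblems.
For strongly convex $C^2$ problems with $m$ objectives and $n\geq 2m-3$ variables, almost every linear perturbation is known to be simplicial.
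In this paper, we determine how much smoothness this conclusion requires.
For $m\geq3$, it holds for all strongly convex $C^{1,\alpha}$ problems if and only if
\[
 n\geq 2m-3\quad\text{and}\quad \alpha\geq\frac{m-2}{2n-3m+6}.
\]
In every other case, we construct a problem that no small linear perturbation makes simplicial.
In particular, class $C^1$ is insufficient in every dimension.
The positive part follows from a Sard-type theorem for arbitrary, possibly non-differentiable, strongly convex mappings, which we also apply to sparse modeling.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
In multi-objective optimization, one is given functions $f_1,\dots,f_m:\R^n\to\R$ and asks for the Pareto set of $f=(f_1,\dots,f_m)$.
The most convenient situation is that of a simplicial problem, whose Pareto set is a curved simplex with one face for each non-empty subset of the objectives.
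This structure is the basis of B\'ezier simplex fitting \cite{Kobayashi}.

Strong convexity alone does not make a problem simplicial, but for smooth problems with enough variables the exceptions are rare.
Hamada, Hayano, Ichiki, Kabata and Teramoto \cite{HHIKT} proved that if $f$ is strongly convex and of class $C^2$, and $n-2m+4>0$, then almost every linear perturbation of $f$ is simplicial.
Hamada and Ichiki \cite{HI} showed that one of the objectives may be left unperturbed, and Ichiki \cite{Ichiki} refined the estimate of the exceptional set.
These results apply transversality theorems to the differential of $f$, and all of them assume class $C^2$.

Many objectives in statistics are less smooth.
The Huber loss and the squared hinge loss are only of class $C^{1,1}$, the penalty $\sum_j|x_j|^p$ with $1<p<2$ is only of class $C^{1,p-1}$, and the elastic net \cite{Zou} is non-differentiable.
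Mizota, Hamada and Ichiki \cite{MHI} proved that weak simpliciality needs no differentiability at all, and raised the question of simpliciality in that setting.
For a single convex objective, generic nondegeneracy needs no smoothness either \cite{DL}.
One might therefore expect convexity to replace second derivatives in the genericity theorem as well.

In this paper, we show that it does so down to the H\"older exponent $(m-2)/(2n-3m+6)$ of the gradients, including this exponent, and no further.
Section~\ref{sec:main} contains the definitions, the main result (Theorem~\ref{thm:main}) and a version for non-differentiable problems (Theorem~\ref{thm:sard}).
After some lemmas from convex geometry in Section~\ref{sec:pre}, we prove Theorem~\ref{thm:sard} in Section~\ref{sec:sard} and Theorem~\ref{thm:main} in Section~\ref{sec:proof}.
Section~\ref{sec:app} gives applications, and Section~\ref{sec:conc} concludes.

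\section{Main result}\label{sec:main}
Set $M=\{1,\dots,m\}$ and let $f=(f_1,\dots,f_m):\R^n\to\R^m$.
The \emph{Pareto set} $X^*(f)$ consists of the points $x$ for which no $y$ satisfies both $f(y)\neq f(x)$ and $f_i(y)\leq f_i(x)$ for all $i\in M$.
For $\emptyset\neq I\subseteq M$, we write $f_I=(f_i)_{i\in I}$ and
\[
 \Delta_I=\Bigl\{w\in[0,1]^m \Bigm| \sum_{i\in M}w_i=1,\ w_i=0\ (i\notin I)\Bigr\},
 \qquad \Delta^{m-1}=\Delta_M.
\]

\begin{definition}[\cite{HHIKT,HI}]
The problem of minimizing $f$ is \emph{$C^0$ simplicial} if there is a homeomorphism $\Phi:\Delta^{m-1}\to X^*(f)$ with $\Phi(\Delta_I)=X^*(f_I)$ for all non-empty $I\subseteq M$, and $f|_{X^*(f)}$ is a homeomorphism onto its image.
For brevity, we then say that $f$ is \emph{simplicial}.
\end{definition}

The mapping $f$ is \emph{strongly convex} if, for some $c>0$, all the functions $f_i(x)-c\norm{x}^2$ are convex.
In this case, let $x^*(w)$ denote the unique minimizer of $\sum_iw_if_i$ for $w\in\Delta^{m-1}$.
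We identify a linear mapping $\pi:\R^n\to\R^m$ with its rows $(a_1,\dots,a_m)\in(\R^n)^m$, and use the Euclidean norm and the Lebesgue measure on this space.
The following results are known.

\begin{theorem}[\cite{MHI,HI,HHIKT}, respectively]\label{thm:known}
Let $f:\R^n\to\R^m$ be strongly convex.
\begin{enumerate}
\item The mapping $x^*$ is continuous, and $x^*(\Delta_I)=X^*(f_I)$ for all non-empty $I\subseteq M$.
\item If $f$ is of class $C^1$ and $\rank df_x=m-1$ for all $x\in X^*(f)$, then $f$ is simplicial.
\item If $f$ is of class $C^2$, $n\geq m$ and $n\geq 2m-3$, then $f+\pi$ is simplicial for almost every $\pi$.
\end{enumerate}
\end{theorem}

For $0<\alpha\leq1$, a mapping is of class $C^{1,\alpha}$ if it is differentiable and its differential is locally H\"older continuous with exponent $\alpha$.
For $m\geq3$ and $n\geq2m-3$, set
\[
 \alpha_0=\frac{m-2}{2n-3m+6}\in(0,1).
\]

\begin{theorem}\label{thm:main}
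Let $m\geq3$, $n\geq1$ and $0<\alpha\leq1$.
\begin{enumerate}
\item Suppose that $n\geq2m-3$ and $\alpha\geq\alpha_0$.
Then, for any strongly convex $C^{1,\alpha}$ mapping $f:\R^n\to\R^m$, the mapping $f+\pi$ is simplicial for almost every $\pi$.
\item In all other cases, there is a strongly convex $C^{1,\alpha}$ mapping $f:\R^n\to\R^m$ such that $f+\pi$ fails to be simplicial for every $\pi$ with $\norm{\pi}\leq1$.
\end{enumerate}
\end{theorem}

For example, the critical exponent for three objectives in three variables is $1/3$.

The first assertion is a consequence of a statement about all strongly convex mappings.
We say that $f$ is \emph{$\alpha$-smooth at $x$} if it is differentiable at $x$ and
\[
 \norm{f(x+v)-f(x)-df_x(v)}=O(\norm{v}^{1+\alpha})\qquad(v\to0).
\]
No uniformity in $x$, and no differentiability near $x$, is required.

\begin{theorem}\label{thm:sard}
Let $m\geq3$, $n\geq2m-3$ and $\alpha_0\leq\alpha\leq1$, and let $f:\R^n\to\R^m$ be any strongly convex mapping.
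Let $\Sigma$ be the set of all $\pi$ such that $\rank(df_x+\pi)\leq m-2$ at some point $x$ where $f$ is $\alpha$-smooth.
Then $\Sigma$ has Lebesgue measure zero.
Moreover, its Hausdorff dimension is at most $mn-\sigma$, where
\[
 \sigma=\frac{4\alpha}{1+3\alpha}\,n-2m+4.
\]
\end{theorem}

\begin{remark}
For $\alpha=1$, the number $\sigma$ is the quantity $n-2m+4$ of the smooth theory, and $\sigma=0$ exactly when $\alpha=\alpha_0$.
A dimension count that ignores convexity compares the bound $n/\alpha$ for the dimension of the image of $df$ with the codimension $2(n-m+2)$ of the matrices of rank at most $m-2$.
That count always needs $\alpha>1/2$, whereas $\alpha_0\to0$ as $n\to\infty$.
\end{remark}

\begin{remark}
For $m=2$, class $C^1$ suffices in every dimension.
Indeed, the perturbations for which $df_x+\pi$ vanishes somewhere form the set $\{(-\nabla f_1(x),-\nabla f_2(x))\mid x\in\R^n\}$.
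This is the graph of a continuous mapping and hence a null set.
\end{remark}

\section{Preliminaries for the proof of Theorem~\ref{thm:sard}}\label{sec:pre}
We write $|A|$ for the Lebesgue outer measure of $A$.
By John's theorem \cite{John}, for any convex body $S\subset\R^n$ there are a point $x_0$ and an ellipsoid $E$ centered at $0$ with $x_0+E\subseteq S\subseteq x_0+nE$, and one can take $x_0=0$ if $S=-S$.
For the polar ellipsoid $E^\circ=\{u\mid \ip{u}{v}\leq1\ (v\in E)\}$, the product $|E||E^\circ|$ depends only on $n$.

Let $f$ be strongly convex, and set
\[
 F=\sum_{i\in M}f_i,\qquad G(p)=\sup_{z\in\R^n}\bigl(\ip{p}{z}-F(z)\bigr).
\]
The conjugate $G$ is convex and differentiable, its gradient is Lipschitz, and $x=\nabla G(p)$ if and only if $p\in\partial F(x)$ \cite[11.3 and 12.60]{RW}.
For $p\in\R^n$ and $x=\nabla G(p)$, define the non-negative convex functions
\[
 F_p(z)=F(z)-F(x)-\ip{p}{z-x},\qquad G_p(u)=G(p+u)-G(p)-\ip{x}{u}.
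\]
They are related by
\begin{equation}\label{eq:dual}
 G_p(u)=\sup_{z\in\R^n}\bigl(\ip{u}{z-x}-F_p(z)\bigr).
\end{equation}
Put $Q_p(u)=G_p(u)+G_p(-u)$, and for $h>0$ set
\begin{gather*}
 K(p,h)=\{u\in\R^n\mid Q_p(u)\leq h\},\\
 N(p,h)=p+\tfrac12K(p,h),\qquad R(p,h)=p+\tfrac1{20}K(p,h).
\end{gather*}
The set $K(p,h)$ is a symmetric convex body; it is bounded by \eqref{eq:dual}.
Since $Q_p$ is convex and $Q_p(0)=0$, we have
\begin{equation}\label{eq:scale}
 K(p,h)\subseteq K(p,\lambda h)\subseteq\lambda K(p,h)\qquad(\lambda\geq1).
\end{equation}
These bodies are a version, for functions, of the regions of Macbeath \cite{Macbeath}.
The next two lemmas adapt the covering method of Ewald, Larman and Rogers \cite{ELR}.

\begin{lemma}\label{lem:stable}
If $p'\in N(p,h)$, then $\frac14K(p,h)\subseteq K(p',h)\subseteq2K(p,h)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Set $u=p'-p$. Then $Q_p(u)\leq h/2$ and
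\[
 Q_{p'}(v)=G_p(u+v)+G_p(u-v)-2G_p(u).
\]
If $v\in\frac12K(p,h)$, then $u\pm v\in K(p,h)$, and so $Q_{p'}(v)\leq2h$.
With \eqref{eq:scale}, this gives the first inclusion.
If $v\in K(p',h)$, we add the two inequalities $2G_p(\pm v/2)\leq G_p(u\pm v)+G_p(-u)$ and obtain $Q_p(v/2)\leq\frac12Q_{p'}(v)+Q_p(u)\leq h$.
\end{proof}

We call the numbers $1,\frac12,\frac14,\dots$ \emph{dyadic}.

\begin{lemma}\label{lem:cover}
Let $A\subseteq\R^n$, and let a dyadic number $h(p)$ be given for each $p\in A$.
Then there is a countable set $A'\subseteq A$ such that the sets $R(p,h(p))$ $(p\in A')$ are pairwise disjoint and the sets $N(p,h(p))$ $(p\in A')$ cover $A$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
For $h=1,\frac12,\dots$ in turn, select a maximal family of points with $h(p)=h$ whose sets $R(p,h)$ are disjoint from each other and from those selected earlier.
These sets have interior points, so the selection is countable.

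Let $p'\in A$ and $h'=h(p')$.
There are a selected $p$ with $h=h(p)\geq h'$ and a point $z\in R(p,h)\cap R(p',h')$.
By Lemma~\ref{lem:stable},
\[
 K(p',h')\subseteq4K(z,h')\subseteq4K(z,h)\subseteq8K(p,h).
\]
Hence $p'-p=(z-p)-(z-p')\in\frac9{20}K(p,h)$.
\end{proof}

The following lemma says that the body attached to the sum $F$ controls the gradient of every single objective.

\begin{lemma}\label{lem:grad}
Let $f$ be differentiable at $x$ and $x'$, and set $p=\nabla F(x)$.
If $\nabla F(x')\in N(p,h)$, then $\nabla f_i(x')-\nabla f_i(x)\in3K(p,h)$ for all $i\in M$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Set $u_i=\nabla f_i(x')-\nabla f_i(x)$ and $u_I=\sum_{i\in I}u_i$, so that $u_M\in K(p,h)$.
The numbers $\delta_i=f_i(x)-f_i(x')-\ip{\nabla f_i(x')}{x-x'}$ are non-negative.
For $u=u_M$, the supremum in \eqref{eq:dual} is attained at $x'$, and thus $\sum_i\delta_i=G_p(u_M)\leq h$.

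Given $I\subseteq M$, bound $f_i$ from below by its tangent plane at $x'$ if $i\in I$, and by its tangent plane at $x$ otherwise.
The sum of these bounds is
\[
 F_p(z)\geq\ip{u_I}{z-x}-\sum_{i\in I}\delta_i .
\]
Hence $G_p(u_I)\leq h$ by \eqref{eq:dual}.
Since $-u_i=u_{M\setminus\{i\}}-u_M$, convexity gives
\[
 Q_p(u_i/2)\leq\tfrac12\bigl(G_p(u_i)+G_p(u_{M\setminus\{i\}})+G_p(-u_M)\bigr)\leq\tfrac32h .
\]
The assertion follows from \eqref{eq:scale}.
\end{proof}

The last lemma is an estimate of Alexandrov type for the Monge--Amp\`ere measure of $G$.
It is needed only when $\alpha=\alpha_0$.

\begin{lemma}\label{lem:MA}
There are $c,C>0$, depending only on $n$, such that
\[
 |\nabla G(N(p,h))|\leq\frac{Ch^n}{|K(p,h)|},\qquad
 |\nabla G(p+8nK(p,h))|\geq\frac{ch^n}{|K(p,h)|}.
\]
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:MA}]
Write $K=K(p,h)$ and $x=\nabla G(p)$, and take an ellipsoid with $E\subseteq K\subseteq nE$.
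For $u,v\in\frac12K$, we have $\ip{\nabla G_p(u)}{v}\leq G_p(u+v)\leq h$.
Thus $\nabla G(N(p,h))\subseteq x+2hE^\circ$, which proves the first inequality.

For the second, set $S=\{z\mid F_p(z)\leq h\}$ and take $x_0+E_1\subseteq S\subseteq x_0+nE_1$.
Let $u\in\frac{h}{2n}E_1^\circ$.
Since $x\in S$, we have $\ip{u}{z-x}\leq h$ for $z\in S$.
For $z\notin S$, the point $x+h(z-x)/F_p(z)$ lies in $S$, and so $\ip{u}{z-x}\leq F_p(z)$.
By \eqref{eq:dual}, $G_p(u)\leq h$.
It follows that $\frac{h}{4n}E_1^\circ\subseteq K$, and in particular $|E_1|\geq ch^n/|K|$.

Now let $z\in x_0+\frac12E_1$ and $p'\in\partial F(z)$.
For $v\in\frac12E_1$, we have $\ip{p'-p}{v}\leq F_p(z+v)\leq h$.
Hence $p'-p\in2hE_1^\circ\subseteq8nK$.
Since $z=\nabla G(p')$, the set $\nabla G(p+8nK)$ contains $x_0+\frac12E_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sard}}\label{sec:sard}
In the rest of the paper, we set
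\[
 \ell=m-2,\qquad k=n-\ell,\qquad \beta=\frac{\alpha}{1+\alpha}\leq\frac12 .
\]
A direct computation gives
\begin{equation}\label{eq:sigma}
 \sigma=\frac{4k\beta-2\ell}{2\beta+1}.
\end{equation}

Fix a positive integer $L$.
Let $Y$ be the set of points $x$ with $\norm{x}\leq L$ at which $f$ is differentiable and
\[
 F(x+v)-F(x)-\ip{\nabla F(x)}{v}\leq L\norm{v}^{1+\alpha}\qquad(\norm{v}\leq1).
\]
The set $P=\nabla F(Y)$ is bounded.
For $A\subseteq\R^n$, let $\Sigma(A)$ be the set of all $\pi$ with $\norm{\pi}\leq L$ such that $\rank(df_x+\pi)\leq\ell$ for some $x\in Y$ with $\nabla F(x)\in A$.

\begin{proposition}\label{prop:null}
Under the assumptions of Theorem~\ref{thm:sard}, the set $\Sigma(P)$ has measure zero and Hausdorff dimension at most $mn-\sigma$.
\end{proposition}

Every $\alpha$-smooth point belongs to $Y$ for all large $L$.
Thus $\Sigma$ is contained in the countable union of the sets $\Sigma(P)$, and Theorem~\ref{thm:sard} follows from Proposition~\ref{prop:null}.

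We need two lemmas for the proof of the proposition.
The letters $c,C$ denote positive constants which may depend on $f,m,n,\alpha,L$, but not on points or scales.
For each $p$ and $h$, fix an ellipsoid with $E\subseteq K(p,h)\subseteq nE$, and let $e_1\geq\dots\geq e_n$ be its semi-axes.
Then
\begin{equation}\label{eq:axes}
 ch^{1/2}\leq e_i\leq Ch^\beta\qquad(p\in P,\ 0<h\leq1).
\end{equation}
The lower bound holds because $\nabla G$ is Lipschitz.
For the upper bound, let $0\neq u\in K(p,h)$ and put $z=x+h^{1/(1+\alpha)}u/\norm{u}$ in \eqref{eq:dual}.
This gives $h\geq h^{1/(1+\alpha)}\norm{u}-Lh$, that is, $\norm{u}\leq(1+L)h^\beta$.

\begin{lemma}\label{lem:tube}
Let $p\in P$, $0<h\leq1$ and $0\leq\rho\leq1$.
The set of all $\pi$ within distance $\rho$ of some element of $\Sigma(N(p,h))$ has outer measure at most $C\prod_{i=1}^k(e_i+\rho)^2$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:tube}]
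Let $\pi=(a_i)$ be within distance $\rho$ of $(a_i')\in\Sigma(N(p,h))$, and let $x'\in Y$ be a point as in the definition of this set.
Set $x=\nabla G(p)\in Y$ and
\[
 v_i=\nabla f_i(x)+a_i,\qquad v_i'=\nabla f_i(x')+a_i' .
\]
By Lemma~\ref{lem:grad}, $v_i-v_i'\in CE_\rho$, where $E_\rho$ has the same principal directions as $E$ and semi-axes $e_1+\rho,\dots,e_n+\rho$.

Among the $v_i'$, choose a basis of their span with maximal volume, and enlarge its index set to a set $J$ with $\ell$ elements.
By Cramer's rule, every $v_i'$ is a combination of the $v_j'$ $(j\in J)$ with coefficients in $[-1,1]$.
Hence, for both indices $i\notin J$,
\begin{equation}\label{eq:zono}
 v_i\in\sum_{j\in J}[-1,1]\,v_j+CE_\rho .
\end{equation}
Fix $J$ and the rows $a_j$ $(j\in J)$, which range over a bounded set.
Let $V$ be an $\ell$-dimensional subspace containing the $v_j$ $(j\in J)$.
The projection of the right-hand side of \eqref{eq:zono} to $V$ lies in a ball of radius $C$.
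Its projection to $V^\perp$ is that of $CE_\rho$, whose $k$-dimensional volume is at most $C\prod_{i\leq k}(e_i+\rho)$.
Each of the two remaining rows is therefore confined to a set of measure at most $C\prod_{i\leq k}(e_i+\rho)$.
Fubini's theorem and summation over $J$ finish the proof.
\end{proof}

Set
\[
 \varphi(p,h)=\frac{e_1\cdots e_k}{e_{k+1}\cdots e_n}.
\]
By \eqref{eq:axes} and Lemma~\ref{lem:tube} with $\rho=0$, for $p\in P$ and $h\leq1$ we have
\begin{equation}\label{eq:phi}
 |\Sigma(N(p,h))|\leq C\varphi(p,h)\,|R(p,h)|,\qquad \varphi(p,h)\leq Ch^{k\beta-\ell/2}.
\end{equation}
At the critical exponent, the second estimate only says that $\varphi$ is bounded.
The next lemma supplies the missing smallness.

\begin{lemma}\label{lem:critical}
Let $\alpha=\alpha_0$ and $\eta>0$.
Then the set
\[
 Z_\eta=\{p\in P\mid\varphi(p,h)\geq\eta\text{ for all dyadic }h\}
\]
has measure zero.
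\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:critical}]
Here $k\beta=\ell/2$, $\beta<1/2$ and $n>2\ell$.
Constants may also depend on $\eta$, and all scales are dyadic.
Let $Z$ be the closure of $Z_\eta$, which is compact.

\emph{Step 1: the shape of $K(p,h)$ on $Z$.}
For $p\in Z_\eta$, the numbers $e_i/h^\beta$ $(i\leq k)$ and $h^{1/2}/e_i$ $(i>k)$ are bounded above by \eqref{eq:axes}, and their product is at least $\eta$.
So each of them is also bounded below by a positive constant.
For $p\in Z$, the neighborhood $N(p,h)$ meets $Z_\eta$, and Lemma~\ref{lem:stable} applies.
Consequently, for each $p\in Z$ and each $h$, there is an orthogonal projection $\Pi_h$ of rank $\ell$ such that
\begin{equation}\label{eq:shape}
 cD_h\subseteq K(p,h)\subseteq CD_h,\qquad
 D_h=\{u\mid\norm{u}\leq h^\beta,\ \norm{\Pi_hu}\leq h^{1/2}\}.
\end{equation}
In particular,
\begin{equation}\label{eq:vol}
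 ch^\ell\leq|K(p,h)|\leq Ch^\ell\qquad(p\in Z).
\end{equation}

\emph{Step 2: growth in all directions.}
Fix $p\in Z$ and let $h\leq1/2$.
From $K(p,h)\subseteq K(p,2h)$ and \eqref{eq:shape}, we get $\norm{\Pi_{2h}v}\leq Ch^{1/2-\beta}\norm{v}$ for $v\in\ker\Pi_h$.
Thus
\[
 \norm{\Pi_{2h}u}\leq\norm{\Pi_hu}+Ch^{1/2-\beta}\norm{u}\qquad(u\in\R^n).
\]
Let $\Lambda\geq2$ be a power of $2$ with $\Lambda h\leq1$, and let $u\in K(p,h)$.
Summing a geometric series, we obtain
\[
 \norm{\Pi_{\Lambda h}u}\leq Ch^{1/2}+C(\Lambda h)^{1/2-\beta}h^\beta\leq C\Lambda^{-\beta}(\Lambda h)^{1/2}.
\]
Also $\norm{u}\leq C\Lambda^{-\beta}(\Lambda h)^\beta$, and these constants do not depend on $\Lambda$.
By \eqref{eq:shape}, we can fix $\Lambda$ so large that
\begin{equation}\label{eq:grow}
 640n\,K(p,h)\subseteq K(p,\Lambda h)\qquad(p\in Z,\ \Lambda h\leq1).
\end{equation}

\emph{Step 3: $|\nabla G(Z)|=0$.}
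Apply Lemma~\ref{lem:cover} to $Z$ with a constant scale $h$.
The selected sets $R(p,h)$ are disjoint and lie in a fixed ball.
By Lemma~\ref{lem:MA} and \eqref{eq:vol},
\[
 |\nabla G(Z)|\leq Ch^{n-2\ell}\sum_p|R(p,h)|\leq Ch^{n-2\ell},
\]
and the right-hand side tends to $0$ with $h$.

\emph{Step 4: $Z$ misses a fixed proportion of every $R(p,h)$.}
Let $p\in Z$ and $\Lambda^2h\leq1$, and set
\[
 W=p+8nK(p,h)\subseteq p+\tfrac1{80}K(p,\Lambda h).
\]
Let $z\in W\setminus Z$.
By Lemma~\ref{lem:stable}, $R(z,\Lambda h)$ contains $p$.
On the other hand, if $R(z,t)$ contains a point $p'\in Z$, then $K(z,t)\subseteq4K(p',t)$, and so $\norm{z-p'}\leq Ct^\beta$.
This is impossible for small $t$.
Hence there is a dyadic $t=t(z)<\Lambda h$ such that $R(z,t)$ misses $Z$ while $R(z,2t)$ meets $Z$.

By \eqref{eq:scale}, Lemma~\ref{lem:stable} and \eqref{eq:vol}, we have $|K(z,t)|\geq ct^\ell$.
Lemma~\ref{lem:MA} then gives
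\[
 |\nabla G(N(z,t))|\leq Ct^{n-2\ell}|R(z,t)|\leq Ch^{n-2\ell}|R(z,t)|.
\]
Moreover, $K(z,t)\subseteq K(z,\Lambda h)\subseteq2K(p,\Lambda h)$, and so by \eqref{eq:grow},
\[
 R(z,t)\subseteq p+K(p,\Lambda h)\subseteq R(p,\Lambda^2h).
\]
Apply Lemma~\ref{lem:cover} to $W\setminus Z$ with the scales $t(z)$.
Together with the lower bound of Lemma~\ref{lem:MA} and Step~3, this yields
\[
 ch^{n-\ell}\leq|\nabla G(W)|=|\nabla G(W\setminus Z)|\leq Ch^{n-2\ell}\,|R(p,\Lambda^2h)\setminus Z|.
\]
Renaming $\Lambda^2h$ as $h$ and using \eqref{eq:vol}, we conclude that
\begin{equation}\label{eq:porous}
 |N(p,h)|\leq C\,|R(p,h)\setminus Z|\qquad(p\in Z,\ h\text{ dyadic}).
\end{equation}

\emph{Step 5: conclusion.}
Let $U\supseteq Z$ be open.
For each $p\in Z$, choose $h(p)$ with $R(p,h(p))\subseteq U$.
Lemma~\ref{lem:cover} and \eqref{eq:porous} give $|Z|\leq C|U\setminus Z|$.
The right-hand side can be made arbitrarily small.
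\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
Let $h$ be dyadic, and define $\rho>0$ by $\rho^2=h^{\beta+1/2}$.
By \eqref{eq:axes}, we have $(e_i+\rho)^2/e_i\leq Ch^\beta$ and $1/e_i\leq Ch^{-1/2}$ for $p\in P$.
Hence, by \eqref{eq:sigma},
\[
 \prod_{i=1}^k(e_i+\rho)^2\leq Ch^{k\beta-\ell/2}\,|R(p,h)|=C\rho^\sigma|R(p,h)|.
\]
Apply Lemma~\ref{lem:cover} to $P$ with the constant scale $h$.
The selected sets $R(p,h)$ are disjoint and lie in a fixed ball.
By Lemma~\ref{lem:tube}, the $\rho$-neighborhood of $\Sigma(P)$ has measure at most $C\rho^\sigma$.
Thus $\Sigma(P)$ can be covered by $C\rho^{\sigma-mn}$ balls of radius $2\rho$.
Letting $h\to0$ proves the dimension bound, and also $|\Sigma(P)|=0$ if $\alpha>\alpha_0$.

Now let $\alpha=\alpha_0$.
The set $A=\bigcup_{j\geq1}Z_{1/j}$ is null by Lemma~\ref{lem:critical}.
Given $\eta>0$, take an open set $U\supseteq A$ with $|U|<\eta$.
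For $p\in A$, choose a dyadic $h(p)$ with $R(p,h(p))\subseteq U$.
For $p\in P\setminus A$, choose one with $\varphi(p,h(p))<\eta$.
Apply Lemma~\ref{lem:cover} to $P$ and sum the first estimate in \eqref{eq:phi}.
The selected points of $A$ contribute at most $C|U|$ because $\varphi$ is bounded, and the others contribute at most $C\eta$.
Hence $|\Sigma(P)|\leq C\eta$ for every $\eta>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
A $C^{1,\alpha}$ mapping is $\alpha$-smooth everywhere.
Under the assumptions of (1), Theorem~\ref{thm:sard} therefore shows that for almost every $\pi$ we have $\rank d(f+\pi)_x\geq m-1$ at all $x$.
At a Pareto solution, a convex combination of the rows vanishes by Theorem~\ref{thm:known}\,(1), so the rank equals $m-1$.
Theorem~\ref{thm:known}\,(2) now proves (1).

We turn to (2).
If $n\leq m-2$, no problem is simplicial, since $\Delta^{m-1}$ does not embed in $\R^n$.
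So we may assume $k\geq1$.
The hypothesis of (2) then says that
\begin{equation}\label{eq:bad}
 k\leq\ell\qquad\text{or}\qquad 2k\beta<\ell .
\end{equation}
Write $x=(\tau,y)\in\R^\ell\times\R^k$ and $D=[-2,2]^n$.

\begin{proposition}\label{prop:fill}
Assume \eqref{eq:bad}.
There are convex $C^{1,\alpha}$ functions $g_1,g_2:\R^n\to\R$, linear mappings $L_1,L_2:\R^n\to\R^\ell$ and $\delta>0$ with the following property.
If the supremum norm and the Lipschitz constant of $\Psi=(\Psi_1,\Psi_2):D\to\R^k\times\R^k$ are at most $\delta$, then some $x\in D$ satisfies
\[
 \nabla g_i(x)=(L_ix,\Psi_i(x))\qquad(i=1,2).
\]
\end{proposition}

We first deduce (2) from this proposition.
Set $g_i=0$ and $L_i=0$ for $i\geq3$.
Let $b_3,\dots,b_m$ be the standard basis of $\R^\ell$, and let $b_1=b_2=-(b_3+\dots+b_m)$.
For $T>0$ and $0<\eta\leq1$, define the strongly convex $C^{1,\alpha}$ functions
\[
 f_i(x)=g_i(x)+\frac\eta2\norm{x}^2+T\ip{b_i}{\tau}\qquad(i\in M).
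\]
Let $\norm{\pi}\leq\eta$, write its rows as $(a_i',a_i'')\in\R^\ell\times\R^k$, and set
\[
 v_i(x)=Tb_i+L_ix+\eta\tau+a_i'\in\R^\ell .
\]
Fix $T$ so large, independently of $\eta$ and $\pi$, that for all $x\in D$ the vectors $v_3(x),\dots,v_m(x)$ form a basis of $\R^\ell$ and the coefficients in
\[
 v_i(x)+\sum_{j=3}^m\lambda_{ij}(x)v_j(x)=0\qquad(i=1,2)
\]
satisfy $\frac12\leq\lambda_{ij}\leq2$ and $\norm{\nabla\lambda_{ij}}\leq1$.
Define
\[
 \Psi_i(x)=-(\eta y+a_i'')-\sum_{j=3}^m\lambda_{ij}(x)(\eta y+a_j'').
\]
The supremum norm and the Lipschitz constant of $\Psi$ are at most $C\eta$.
We fix $\eta$ with $C\eta\leq\delta$.

Set $\tilde f=f+\pi$.
At the point $x$ given by Proposition~\ref{prop:fill}, we have
\[
 \nabla\tilde f_i(x)+\sum_{j=3}^m\lambda_{ij}(x)\nabla\tilde f_j(x)=0\qquad(i=1,2).
\]
By Theorem~\ref{thm:known}\,(1), $x\in X^*(\tilde f_I)\cap X^*(\tilde f_J)$ for $I=M\setminus\{1\}$ and $J=M\setminus\{2\}$.
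However, the gradients of $\tilde f_3,\dots,\tilde f_m$ at $x$ are linearly independent, so $x\notin X^*(\tilde f_{I\cap J})$.
Since $\Delta_I\cap\Delta_J=\Delta_{I\cap J}$, the mapping $\tilde f$ is not simplicial.
Thus $f/\eta$ has the property stated in (2).

It remains to prove Proposition~\ref{prop:fill}.
We use the following case of the convex extension theorem of Azagra, Le Gruyer and Mudarra \cite{ALM}, and include a short proof.

\begin{lemma}\label{lem:ext}
Let $\gamma=1+1/\alpha$ and $c>0$.
Let $(x_\omega,\psi_\omega,p_\omega)$ be a bounded family in $\R^n\times\R\times\R^n$ such that
\[
 \psi_\omega-\psi_{\omega'}-\ip{p_{\omega'}}{x_\omega-x_{\omega'}}\geq c\norm{p_\omega-p_{\omega'}}^\gamma
\]
for all $\omega,\omega'$.
Then there is a convex $C^{1,\alpha}$ function $g:\R^n\to\R$ with $\nabla g(x_\omega)=p_\omega$ for all $\omega$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:ext}]
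Set
\[
 H(p)=\sup_\omega\bigl(\ip{p}{x_\omega}-\psi_\omega+c\norm{p-p_\omega}^\gamma\bigr).
\]
By hypothesis, the supremum at $p=p_\omega$ is attained by the index $\omega$, and hence $x_\omega\in\partial H(p_\omega)$.
Since $\gamma\geq2$, the parallelogram law gives
$\|\frac{u+v}2\|^\gamma+\|\frac{u-v}2\|^\gamma\leq\frac12(\norm{u}^\gamma+\norm{v}^\gamma)$.
Therefore
\[
 H\Bigl(\frac{p+p'}2\Bigr)\leq\frac{H(p)+H(p')}2-\frac{c}{2^\gamma}\norm{p-p'}^\gamma .
\]
For $x\in\partial H(p)$ and $x'\in\partial H(p')$, it follows that $\ip{x-x'}{p-p'}\geq2^{2-\gamma}c\norm{p-p'}^\gamma$, and so $\norm{p-p'}\leq C\norm{x-x'}^\alpha$.
The function $H$ grows superlinearly, so its conjugate $g$ is finite.
We have shown that $\partial g=(\partial H)^{-1}$ is single-valued and H\"older continuous with exponent $\alpha$, and that it sends $x_\omega$ to $p_\omega$.
\end{proof}

As in Whitney's counterexample to Sard's theorem \cite{Whitney}, we prescribe the gradients on a self-similar Cantor set.
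Stability under the choice of $\Psi$ comes from an overlapping covering, an idea familiar from the blenders of Bonatti and D\'iaz \cite{BD}.

\begin{proof}[Proof of Proposition~\ref{prop:fill}]
Suppose first that $k\leq\ell$, and let $\bar\tau$ consist of the first $k$ coordinates of $\tau$.
Take $g_1=\frac12\norm{y+\bar\tau}^2$, $g_2=\frac12\norm{y-\bar\tau}^2$, $L_i=\nabla_\tau g_i$ and $\delta=1$.
By Brouwer's theorem, there is $x\in D$ with
\[
 \tau=\Bigl(\frac{\Psi_1(x)-\Psi_2(x)}2,\,0\Bigr),\qquad y=\frac{\Psi_1(x)+\Psi_2(x)}2 .
\]
This is the required point.
From now on, suppose that $2k\beta<\ell$.

\emph{Step 1: the alphabet.}
Let $r\leq1/2$ be the reciprocal of a large integer, and set
\[
 u=r^{1/\alpha},\qquad t=\sqrt{ru}=r^{1/(2\beta)} .
\]
Then $u\leq t\leq r$.
The \emph{letters} are the pairs $\xi=(\xi^1,\xi^2)$ with $\xi^1,\xi^2\in r\Z^k\cap[-1,1]^k$.
We write $\xi\sim\zeta$ if
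\[
 \xi^1-\zeta^1=\xi^2-\zeta^2\in12kr\,\Z^k .
\]
A class is determined by $\xi^1-\xi^2$ and by $\xi^1$ modulo $12kr\Z^k$.
So there are at most $(5/r)^k(12k)^k$ classes.
The set $3t\Z^\ell\cap[0,1]^\ell$ has at least $(3t)^{-\ell}$ points.
Since $\ell/(2\beta)>k$, this exceeds the number of classes if $r$ is small.
Fix such an $r$, and choose points $\tau_\xi$ in this set so that $\tau_\xi=\tau_\zeta$ if and only if $\xi\sim\zeta$.

\emph{Step 2: the data.}
For a sequence of letters $\omega=(\omega_0,\omega_1,\dots)$ and $i=1,2$, set
\[
 \tau(\omega)=\sum_{s\geq0}t^s\tau_{\omega_s},\qquad
 y(\omega)=\sum_{s\geq0}u^s\omega_s^1,\qquad
 q_i(\omega)=\sum_{s\geq0}r^s\omega_s^i .
\]
Let $\xi\omega$ denote the sequence $\omega$ preceded by $\xi$.
Let $\phi_i$ be the unique bounded function satisfying
\[
 \phi_i(\xi\omega)=\tfrac12\|\xi^i\|^2+u\ip{\xi^i}{y(\omega)}+ru\,\phi_i(\omega),
\]
and set
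\[
 B_i(\omega,\omega')=\phi_i(\omega)-\phi_i(\omega')-\ip{q_i(\omega')}{y(\omega)-y(\omega')}.
\]
We have $\norm{y},\norm{q_i}\leq2\sqrt k$ and $|\phi_i|\leq2k$, and hence $|B_i|\leq12k$.
If $\xi\sim\zeta$ and $d=\xi^1-\zeta^1=\xi^2-\zeta^2$, then expanding the definitions gives
\begin{equation}\label{eq:rec}
 B_i(\xi\omega,\zeta\omega')=\tfrac12\norm{d}^2+u\ip{d}{y(\omega)}-r\ip{d}{q_i(\omega')}+ru\,B_i(\omega,\omega').
\end{equation}
With $\kappa=2(12k+1)/t^2$, we define
\[
 x_\omega=(\tau(\omega),y(\omega)),\qquad
 \psi^i_\omega=\frac\kappa2\norm{\tau(\omega)}^2+\phi_i(\omega),\qquad
 p^i_\omega=(\kappa\tau(\omega),q_i(\omega)).
\]

\emph{Step 3: convex extension.}
For these data, the left-hand side of the hypothesis of Lemma~\ref{lem:ext} equals
\[
 \widetilde B_i(\omega,\omega')=\frac\kappa2\norm{\tau(\omega)-\tau(\omega')}^2+B_i(\omega,\omega').
\]
We claim that $\widetilde B_i\geq r^2$ whenever $\omega_0\neq\omega_0'$.

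If $\omega_0\not\sim\omega_0'$, then $\tau_{\omega_0}$ and $\tau_{\omega_0'}$ differ by at least $3t$ in some coordinate.
In that coordinate, the remaining terms of each series have a sum in $[0,2t]$.
Thus $\norm{\tau(\omega)-\tau(\omega')}\geq t$, and $\widetilde B_i\geq1$.
If $\omega_0\sim\omega_0'$, then $\norm{d}\geq12kr$ in \eqref{eq:rec}, and
\[
 \widetilde B_i\geq\tfrac12\norm{d}^2-4\sqrt k\,r\norm{d}-12kr^2\geq r^2 .
\]
This proves the claim.

By \eqref{eq:rec} with $d=0$, prefixing the same letter to both sequences multiplies $\widetilde B_i$ by $t^2=ru=r^\gamma$, where $\gamma=1+1/\alpha$.
So if $\omega$ and $\omega'$ first differ at position $s$, then $\widetilde B_i(\omega,\omega')\geq r^2r^{s\gamma}$.
On the other hand, $\|p^i_\omega-p^i_{\omega'}\|\leq Cr^s$ because $t\leq r$.
Lemma~\ref{lem:ext} therefore gives convex $C^{1,\alpha}$ functions $g_i$ with
\[
 \nabla g_i(x_\omega)=(\kappa\tau(\omega),q_i(\omega)).
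\]
Set $L_ix=\kappa\tau$ and $\delta=r/(2\sqrt n)$.

\emph{Step 4: solving the equation.}
Given $\Psi$, we choose the letters of $\omega$ one at a time.
Let $x^{(s)}\in D$ and $q^{(s)}\in\R^{2k}$ be the sums of the first $s$ terms of the series for $x_\omega$ and $(q_1(\omega),q_2(\omega))$.
We maintain the inequality
\begin{equation}\label{eq:greedy}
 \|\Psi(x^{(s)})-q^{(s)}\|_\infty\leq r^s,
\end{equation}
which holds for $s=0$.
If it holds for $s$, then $r^{-s}(\Psi(x^{(s)})-q^{(s)})$ lies in $[-1,1]^{2k}$.
Choose a letter $\omega_s$ within $r/2$ of this point in the maximum norm.
Since $\|x^{(s+1)}-x^{(s)}\|\leq\sqrt n\,r^s$, we get
\[
 \|\Psi(x^{(s+1)})-q^{(s+1)}\|_\infty\leq\tfrac12r^{s+1}+\delta\sqrt n\,r^s=r^{s+1}.
\]
Letting $s\to\infty$ in \eqref{eq:greedy} gives $q_i(\omega)=\Psi_i(x_\omega)$ for $i=1,2$.
Hence $x=x_\omega$ is the required point.
\end{proof}

\section{Applications}\label{sec:app}
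\subsection{Sparse modeling}
Consider objectives of the form
\begin{equation}\label{eq:sparse}
 f_i(x)=h_i(x)+\mu_i\sum_{j=1}^n|x_j|\qquad(i\in M),
\end{equation}
where $\mu_i\geq0$ and $h_i$ is a strongly convex $C^{1,\alpha}$ function.
The three-objective elastic net of \cite{MHI} has this form with $\alpha=1$, and so do its variants with the Huber loss or the squared hinge loss.
A ridge-regularized $\ell_p$ loss with $1<p<2$ gives $\alpha=p-1$.

Such problems need not become simplicial after a perturbation.
If $h_i(x)=\norm{x}^2$ and $\mu_i=1$ for all $i$, then $X^*(f+\pi)=\{0\}$ whenever $\norm{\pi}\leq1$.
Theorem~\ref{thm:sard} shows that, generically, only very sparse solutions can cause a failure.

\begin{corollary}\label{cor:sparse}
Let $m\geq3$, let $f$ be given by \eqref{eq:sparse}, and set
\[
 s_0=\max\Bigl\{2m-3,\ \frac{(m-2)(1+3\alpha)}{2\alpha}\Bigr\}.
\]
For almost every $\pi$, the following holds.
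Every Pareto solution of $f+\pi$ with at least $s_0$ non-zero coordinates minimizes the weighted sum for exactly one $w\in\Delta^{m-1}$.
If all Pareto solutions have at least $s_0$ non-zero coordinates, then $f+\pi$ is simplicial.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Let $S\subseteq\{1,\dots,n\}$ have at least $s_0$ elements.
The restriction of $f$ to the coordinate subspace $\R^S$ satisfies the assumptions of Theorem~\ref{thm:sard}, and it is $\alpha$-smooth at every point with support $S$.
Hence, for almost every $\pi$ and all such $S$, the differential of $(f+\pi)|_{\R^S}$ has rank at least $m-1$ at these points.
If such a point minimizes the weighted sum for $w$, then $w$ lies in the left kernel of this differential.
This kernel contains at most one point of $\Delta^{m-1}$.
Together with Theorem~\ref{thm:known}\,(1), this proves the first assertion.

Under the additional assumption, the mapping $x^*$ of $f+\pi$ is injective.
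By Theorem~\ref{thm:known}\,(1) and compactness, it is a homeomorphism that respects the faces.
Finally, $f+\pi$ is injective on its compact Pareto set, since a point with the same objective values as $x^*(w)$ minimizes the same weighted sum.
\end{proof}

\subsection{Perturbations below the critical exponent}
By Theorem~\ref{thm:main}\,(2), linear perturbations are too few for $C^1$ problems.
It suffices to translate each objective as well.

\begin{proposition}\label{prop:shift}
Let $m\geq3$ and $n\geq2m-3$, and let $f:\R^n\to\R^m$ be a strongly convex $C^1$ mapping.
For almost every $(a_i,b_i)_{i\in M}\in\R^{2mn}$, the mapping with components $f_i(x-b_i)+\ip{a_i}{x}$ is simplicial.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:shift}]
By Minty's theorem \cite{Minty}, the graph $\Gamma_i\subset\R^{2n}$ of $\nabla f_i$ is a Lipschitz image of $\R^n$.
Suppose that the perturbed differential at some $x$ has rows $v_i$ and rank at most $m-2$.
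Then $(b_i,a_i)\in(x,v_i)-\Gamma_i$ for all $i$.
The matrices of rank at most $m-2$ form a finite union of manifolds of dimension at most $mn-2k$.
Hence these parameters lie in a finite union of locally Lipschitz images of manifolds of dimension at most
\[
 n+(mn-2k)+mn=2mn-(n-2m+4)<2mn .
\]
This is a null set, and Theorem~\ref{thm:known}\,(2) applies outside it.
\end{proof}

\section{Conclusions}\label{sec:conc}
We have determined all triples $(m,n,\alpha)$ for which a generic linear perturbation makes every strongly convex $C^{1,\alpha}$ problem simplicial.
For $m\geq3$, the dimension condition $n\geq2m-3$ of the smooth theory is necessary.
Under it, the exact requirement is $\alpha\geq(m-2)/(2n-3m+6)$.
Without any differentiability assumption, the rank condition behind simpliciality still holds generically at every point with this much pointwise smoothness.

We do not know whether the bound on the Hausdorff dimension in Theorem~\ref{thm:sard} is optimal for every $\alpha$ between $\alpha_0$ and $1$.
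It would also be interesting to find the critical exponent when one objective is left unperturbed, as in \cite{HI}.

\begin{thebibliography}{99}

\bibitem{ALM}
D.~Azagra, E.~Le~Gruyer, and C.~Mudarra.
Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of $1$-jets in Hilbert and superreflexive spaces.
\emph{J. Funct. Anal.}, 274:3003--3032, 2018.

\bibitem{BD}
C.~Bonatti and L.~J. D\'iaz.
Persistent nonhyperbolic transitive diffeomorphisms.
\emph{Ann. of Math.}, 143:357--396, 1996.

\bibitem{DL}
D.~Drusvyatskiy and A.~S. Lewis.
Generic nondegeneracy in convex optimization.
\emph{Proc. Amer. Math. Soc.}, 139:2519--2527, 2011.

\bibitem{ELR}
G.~Ewald, D.~G. Larman, and C.~A. Rogers.
The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space.
\emph{Mathematika}, 17:1--20, 1970.

\bibitem{HHIKT}
N.~Hamada, K.~Hayano, S.~Ichiki, Y.~Kabata, and H.~Teramoto.
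Topology of Pareto sets of strongly convex problems.
\emph{SIAM J. Optim.}, 30(3):2659--2686, 2020.

\bibitem{HI}
N.~Hamada and S.~Ichiki.
Simpliciality of strongly convex problems.
\emph{J. Math. Soc. Japan}, 73(3):965--982, 2021.

\bibitem{Ichiki}
S.~Ichiki.
A refined transversality theorem on linear perturbations and its applications.
arXiv:2101.00854, 2021.

\bibitem{John}
F.~John.
Extremum problems with inequalities as subsidiary conditions.
In \emph{Studies and Essays Presented to R.~Courant on his 60th Birthday}, pages 187--204. Interscience, 1948.

\bibitem{Kobayashi}
K.~Kobayashi, N.~Hamada, A.~Sannai, A.~Tanaka, K.~Bannai, and M.~Sugiyama.
B\'ezier simplex fitting: Describing Pareto fronts of simplicial problems with small samples in multi-objective optimization.
In \emph{Proceedings of AAAI-19}, pages 2304--2313, 2019.

\bibitem{Macbeath}
A.~M. Macbeath.
A theorem on non-homogeneous lattices.
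\emph{Ann. of Math.}, 56:269--293, 1952.

\bibitem{Minty}
G.~J. Minty.
Monotone (nonlinear) operators in Hilbert space.
\emph{Duke Math. J.}, 29:341--346, 1962.

\bibitem{MHI}
Y.~Mizota, N.~Hamada, and S.~Ichiki.
All unconstrained strongly convex problems are weakly simplicial.
arXiv:2106.12704, 2021.

\bibitem{RW}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}.
Springer, 1998.

\bibitem{Whitney}
H.~Whitney.
A function not constant on a connected set of critical points.
\emph{Duke Math. J.}, 1:514--517, 1935.

\bibitem{Zou}
H.~Zou and T.~Hastie.
Regularization and variable selection via the elastic net.
\emph{J. R. Stat. Soc. Ser. B}, 67(2):301--320, 2005.

\end{thebibliography}
\end{document}
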